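# When Small Gain Meets Small Phase, Exact Synthesis Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bounded & sectored real lemma of Zhao, Chen and Qiu uses three linear matrix inequalities to test whether a system has small phase below a cut-off frequency and small gain above it. In this paper, we show that the lemma has no exact counterpart for multivariable controller synthesis. Fix a rational cut-off frequency, a strict rational gain bound, and a phase sector $(-\alpha,\alpha)$ with $0<\alpha<\pi/2$ and $\tan\alpha$ rational. It is undecidable whether a plant with rational coefficients has a stabilizing finite-dimensional linear time-invariant controller that meets this specification. The result holds for stable plants of one fixed size, and for these plants the least controller order has no computable bound. In contrast, the problem with strict bounds is decidable whenever a transition band with rational endpoints separates the two frequency ranges.

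## I. Introduction

Loop shaping relies on phase where the gain is large, and on gain where the phase cannot be controlled. Zhao, Chen and Qiu [1] developed this principle for multiple-input multiple-output (MIMO) linear time-invariant (LTI) systems, using the matrix phases of [2]. Their first stability theorem asks for small phase below a cut-off frequency and small gain above it. Their bounded & sectored real lemma [1, Theorem 9] expresses such bounds as three linear matrix inequalities (LMIs), by means of the generalized KYP lemma [3]. They name controller synthesis as one of its purposes.

For a gain bound at all frequencies, nothing is lost in passing from analysis to synthesis. The bounded real lemma yields exact LMI conditions for the existence of a controller, which needs no more states than the plant [4]. The mixed problem looks almost as benign. It has one performance channel and an unstructured controller of free order, and it is convex in the Youla parameter.

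We prove that this problem is nevertheless undecidable, for every symmetric sector narrower than a half-plane whose edges have rational slope. The proof has two main parts. First, we iterate the gain-phase relation of minimum-phase functions to encode a Diophantine equation in one structured LMI over bounded analytic functions. Second, we reproduce that structure with only the three unstructured inequalities available: two for the sector on the low band and one for the gain on the high band. Both bands must reach the cut-off frequency. If a gap separates them, the problem becomes frequency-wise and decidable.

Earlier studies of mixed conditions include the gain/passivity theorem of [5] and the sectored-disk robustness analysis of [6]. For synthesis with several specifications, there are sufficient LMI conditions [7] and convergent approximations based on the Youla parameter [8]. On the negative side, mixed $\mathcal H_2/\mathcal H_\infty$ optimal controllers can have infinite order [9]. Simultaneous stabilizability of three plants has no criterion by rational operations [10], which is a different notion from Turing undecidability; see the survey [11]. Recent preprints prove NP-hardness of static output feedback [12], [13] and undecidability of stability for constrained model predictive control [14], and give topological obstructions to LMI reformulation [15]. The results in [10] and [12]–[15] concern nonconvex design problems or nonlinear closed loops, and do not apply here.

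Our proof uses the Davis–Putnam–Robinson–Matiyasevich theorem [16] and Richardson's device for detecting integers with trigonometric functions [17]. It also uses the Stein–Weiss law for conjugate functions [18] and a displacement equation of the kind studied in [19].

Section II states the problem and collects preliminaries, and Section III gives the main results. Sections IV and V carry out the two parts of the reduction. Section VI constructs the plants.

## II. Preliminary

### A. Phases of Matrices

Write $\operatorname{He}X=(X+X^*)/2$ and $\operatorname{Sk}X=(X-X^*)/(2j)$. Throughout, $0<\alpha<\pi/2$ and $\tan\alpha$ is rational. A square matrix belongs to $\mathcal P(-\alpha,\alpha)$ if it is sectorial with all phases in $(-\alpha,\alpha)$. Equivalently, its numerical range lies in that open sector [2]. Fix $\lambda\in\mathbb Q(j)$ with $\angle\lambda=\alpha$ and $0<|\lambda|<1$. Then

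$$X\in\mathcal P(-\alpha,\alpha)\iff \operatorname{He}(j\bar\lambda X)\succ0\ \text{ and }\ \operatorname{He}(-j\lambda X)\succ0.\tag{1}$$

### B. Mixed Gain/Phase Synthesis

We consider plants in the model-matching form produced by the Youla parametrization:

$$G=\begin{bmatrix}T_1&T_2\\T_3&0\end{bmatrix}\in\mathcal{RH}_\infty,\qquad T_1\text{ square}.$$

The stabilizing finite-dimensional LTI controllers of $G$ are exactly the matrices $Q\in\mathcal{RH}_\infty$. The closed loop is $T=T_1+T_2QT_3$. For $\gamma>0$ and $0<\omega_1\le\omega_2<\infty$, the specification is

$$T(j\omega)\in\mathcal P(-\alpha,\alpha)\ \text{ on }[0,\omega_1],\qquad \bar\sigma(T(j\omega))<\gamma\ \text{ on }[\omega_2,\infty].\tag{2}$$

We say that (2) holds *weakly* if the inequalities in (1) hold non-strictly on $[0,\omega_1]$ and $\bar\sigma(T(j\omega))<\gamma$ for finite $\omega\ge\omega_2$. When $\omega_1=\omega_2$, the property in the statement of [1, Theorem 9] lies between (2) and its weak form.

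### C. Annihilating Measures

Put $x=js$, so that the right half $s$-plane becomes the upper half $x$-plane. Let $\mathcal R$ be the algebra of complex rational functions bounded on that half-plane. A finite measure on $\mathbb R\cup\{\infty\}$ is *annihilating* if it integrates every element of $\mathcal R$ to zero. For matrices this is meant entrywise.

By the F. and M. Riesz theorem and boundary uniqueness in $H^1$ [20],

$$\text{an annihilating measure that vanishes on an open interval is zero.}\tag{3}$$

For the cut-off frequency $1$, the two bands are $I_{\rm lo}=[-1,1]$ and $I_{\rm hi}=\{|x|\ge1\}\cup\{\infty\}$. The relation $x=-(\zeta+\zeta^{-1})/2$ maps the upper half of the unit disk conformally onto the upper half-plane. On $I_{\rm hi}$ the variable $\zeta$ is real. On $I_{\rm lo}$,

$$x=-\cos\theta,\qquad \zeta=e^{j\theta}=-x+j\sqrt{1-x^2},\qquad \theta\in[0,\pi].$$

Let $\mathcal A$ be the algebra of bounded analytic functions of $|\zeta|<1$ with real Taylor coefficients. We identify them with their boundary values for $\theta\in(0,\pi)$.

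A complex measure $\mu$ on $I_{\rm lo}$ is *admissible* if $(-j\mu+x\nu)/(x+j)$ is annihilating for some measure $\nu\ge0$ on $I_{\rm hi}$. Define

$$\beta_+=1+j(1+2x),\qquad \beta_-=-1+j(1-2x).$$

**Lemma 1.**

(a) If $g\in\mathcal A$ is nonnegative for $\zeta\in(-1,1)$, then $g\,d\theta$ is admissible. One may take $\nu$ to be the image of $2g(\zeta)\,d\zeta/(1+\zeta^2)$.

(b) A real admissible measure is a multiple of $d\theta$.

(c) If $g$ is bounded and $g\,d\theta$ is admissible, then $g\in\mathcal A$.

(d) If $\mu$ is admissible and either $-j\beta_+\mu\ge0$ or $-j\beta_-\mu\ge0$, then $\mu=0$.

*Proof.* For (a), let $r\in\mathcal R$. The function $r(x)g(\zeta)/((x+j)\zeta)$ is bounded and analytic on the upper half-disk. Apply Cauchy's theorem and use $x\zeta=-(1+\zeta^2)/2$.

Now let $\mu$ be admissible. For $k\ge1$, the function $(x+j)\zeta^k$ is analytic in the upper half-plane and continuous on its closure, including $\infty$. It is therefore a uniform limit of elements of $\mathcal R$, and $-j\int\zeta^kd\mu+\int x\zeta^kd\nu=0$. The second integral is real, so

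$$\operatorname{Re}\int\zeta^k\,d\mu=0,\qquad k\ge1.$$

This gives (b), since cosine polynomials are dense in $C[0,\pi]$. It also gives (c), since the conjugate-symmetric extension of $g$ has real Fourier coefficients that vanish at negative indices.

In (d), $\mu$ is a nonnegative measure multiplied by $1+2x+j$ or by $1-2x-j$. On all of $[-1,1]$,

$$\begin{aligned}\operatorname{Re}\big(\zeta(1+2x+j)\big)&=-x(1+2x)-\sqrt{1-x^2}<0,\\ \operatorname{Re}\big(\zeta(1-2x-j)\big)&=-x(1-2x)+\sqrt{1-x^2}>0.\end{aligned}$$

The case $k=1$ therefore forces $\mu=0$. ∎

## III. Limits of Mixed Gain/Phase Synthesis

### A. Synthesis with a Cut-off Frequency

**Theorem 1.** Let $\omega_c,\gamma>0$ and $\tan\alpha$ be rational, with $0<\alpha<\pi/2$. Let $\mathcal D\subset\mathbb N$ be recursively enumerable. There are stable plants $G_p$, $p\in\mathbb N$, of fixed dimensions and bounded order, whose coefficients are fixed rational functions of $p$ over $\mathbb Q$, with the following properties.

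(a) If $p\in\mathcal D$, some controller satisfies (2) with $\omega_1=\omega_2=\omega_c$.

(b) If $p\notin\mathcal D$, no controller satisfies that specification, even weakly.

(c) For every $p$ and every $\omega_2>\omega_1=\omega_c$, some controller satisfies (2).

The proof occupies Sections IV–VI. We first record its consequences.

**Corollary 1.** Let $\omega_c,\gamma,\alpha$ be as in Theorem 1, and let $\omega_1=\omega_2=\omega_c$. For plants of some fixed dimensions and bounded order, the following hold.

(a) No algorithm decides, from rational plant coefficients, whether (2) can be met. The same is true of every specification between (2) and its weak form.

(b) The coefficient vectors of the plants for which (2) can be met do not form a semialgebraic set. Hence no finite system of LMIs, bilinear inequalities or rank conditions, with data semialgebraic in those coefficients, characterizes solvability.

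(c) Among solvable plants with rational coefficients, the least order of a controller satisfying (2) is not bounded by any computable function of the plant.

*Proof.* Choose $\mathcal D$ recursively enumerable but not recursive. Statement (a) is immediate.

If the set in (b) were semialgebraic, $\mathcal D$ would be the intersection of $\mathbb N$ with a finite union of intervals and points, hence recursive. The second sentence of (b) follows because projections of semialgebraic sets are semialgebraic.

For a given bound on the order, the existence of a controller is a first-order statement over the reals, which is decidable [21]. A computable bound would therefore contradict (a). ∎

### B. Synthesis with a Transition Band

**Theorem 2.** Let $\omega_1<\omega_2$. Then (2) can be met if and only if, for each $\omega\in[0,\omega_1]\cup[\omega_2,\infty]$, some complex matrix $X$ makes $T_1(j\omega)+T_2(j\omega)XT_3(j\omega)$ satisfy the condition imposed at $\omega$. This is decidable when $\omega_1,\omega_2,\gamma,\tan\alpha$ and the plant coefficients are rational.

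*Proof.* Necessity is clear. For sufficiency, extend the conditions to negative frequencies by conjugation. They are convex in $X$ and open in $(\omega,X)$, so a partition of unity gives a continuous feasible choice $X(\omega)$ on the compact union of the bands.

This union omits an interval. By (3) and the Hahn–Banach theorem, $\mathcal R$ is dense in the continuous functions on it. Hence some matrix $Q$ over $\mathcal R$ is feasible. By symmetry and convexity, so is $\tfrac12\big(Q(s)+\overline{Q(\bar s)}\big)\in\mathcal{RH}_\infty$. The frequency-wise criterion is a first-order statement over the reals. ∎

## IV. Diophantine Equations by the Gain-Phase Relation

### A. Programs and Coefficients

A *program* asks for $g_1,\dots,g_q\in\mathcal A$ such that, with $g_0=1$,

$$\sum_{i=0}^q\operatorname{He}\big(g_iL_i(x)\big)\succeq0\quad\text{for almost every }\theta\in(0,\pi).\tag{4}$$

Here the $L_i$ are $m\times m$ matrices over $\mathbb Q(j)[x]$. Any finite list of LMIs and linear equations in the real and imaginary parts of the unknowns, with such coefficients, has this form.

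A function is *pinned* if it is a $\mathbb Q(j)[x]$-linear combination of the $g_i$ and $\bar g_i$ for a program with exactly one solution. Since programs can be concatenated, pinned functions may serve as data in further programs. A *coefficient* is a Lipschitz function $c$ on $[0,\pi]$ such that both $c$ and $|c|^2$ are pinned.

We use three operations.

1. An element of $\mathcal A$ is determined by its real part. Every real Lipschitz function on $[0,\pi]$ is such a real part, since its even extension has a bounded conjugate function [20]. We may thus introduce real or complex function unknowns, written $\operatorname{Re}g$ or $\operatorname{Re}g+j\operatorname{Re}g'$, provided that the values forced on them are Lipschitz.

2. For rational $r$, the condition $g(0)=r$ is expressed by $x(g-r)=g'$ with a new unknown $g'\in\mathcal A$.

3. We may multiply a bounded unknown $g$ by a coefficient $c$, because for $K>0$,
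$$\begin{bmatrix}1&c&\bar g\\ \bar c&|c|^2&\bar y\\ g&y&K^2\end{bmatrix}\succeq0\iff y=cg\ \text{ and }\ |g|\le K.$$
Indeed, the quadratic form vanishes at $(c,-1,0)^T$, so positivity forces that vector into the kernel.

In particular, the product of a coefficient and a pinned Lipschitz function is pinned. Expanding $|c+c'|^2$ and $|cc'|^2$ shows that the coefficients form a $\mathbb Q(j)$-algebra. This algebra contains $x$ and is closed under conjugation.

**Lemma 2.** Let $a$ be a real coefficient, nonzero almost everywhere, such that $\sigma=\operatorname{sgn}a$ has mean zero. Extend $\sigma$ evenly to the circle, and let $f=\sigma+jt$ be its analytic completion with $f(0)=0$. Then $|a|$, $a2^f$ and $a/(2+f)$ are coefficients. Moreover,

$$a'=\operatorname{Re}(a2^f)=a\,2^\sigma\cos(t\ln2)$$

satisfies the same assumptions as $a$.

*Proof.* We first check regularity. Since $a$ is Lipschitz, $\sigma$ is constant within a distance proportional to $|a(\theta)|$ of $\theta$. Differentiating the Herglotz integral of $\sigma-\sigma(\theta)$ gives $|f'(e^{j\theta})|=O(1/|a(\theta)|)$.

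The functions $2^z$ and $1/(2+z)$ are bounded, with bounded derivatives, on $|\operatorname{Re}z|\le1$. The products of $2^f$ and $1/(2+f)$ with $a$ or $|a|$ thus have uniformly bounded derivatives where $a\ne0$, and tend to zero where $a$ does. They are therefore Lipschitz.

The conditions $b\ge\pm a$ and $a(b+a)\ge0\ge a(b-a)$ on a real unknown force $b=|a|$. Since $b^2=a^2$, this is a coefficient.

Next, impose on $g\in\mathcal A$ the conditions

$$g(0)=1,\qquad |ag|\le(5|a|+3a)/4.$$

The inequality says $|g|\le2^\sigma$. The maximum principle applied to $g2^{-f}$ shows that $g=2^f$ is the only solution. Equality then holds, so $|ag|^2$ is pinned too.

Similarly, impose on $h\in\mathcal A$ the conditions

$$h(0)=\tfrac12,\qquad \big|2(2a+|a|)h-a\big|\le|a|.$$

The inequality says $(2+\sigma)|h|^2\le\operatorname{Re}h$. Thus $1/h$ has positive real part in the disk, and its Herglotz measure dominates the measure with density $2+\sigma$. Both have mean $2$, so they coincide, and $h=1/(2+f)$ is the only solution. Also, $|ah|^2=\tfrac13(2a-|a|)\operatorname{Re}(ah)$ is pinned.

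For the last assertion, let $\mathbb E$ denote the mean over the circle. We have $\mathbb E\,e^{uf}=1$ for all real $u$. Combining this identity with the conjugate of the identity for $-u$ gives

$$\mathbb E\,e^{jut}=1/\cosh u,\qquad \mathbb E\,\sigma e^{jut}=0.$$

The first identity is the law of [18]. It shows that $t$ has a density, so $a'\neq0$ almost everywhere. The second shows that $\mathbb E\,\sigma\varphi(t)=0$ for every bounded Borel function $\varphi$. Hence the even function $\operatorname{sgn}a'$ has mean zero. ∎

### B. Iterating the Gain-Phase Relation

The minimum-phase function $2^f$ has a two-level gain, and its phase winds infinitely often near each gain jump. Lemma 2 uses this phase to define the next gain profile.

Start from $a_1=x$ and put $a_{k+1}=a_k'$, with corresponding functions $\sigma_k$ and $t_k$. Then

$$\sigma_{k+1}=\sigma_k\operatorname{sgn}\cos(t_k\ln2).$$

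Let $\delta=\pi/(2\ln2)=2.266\ldots$, so that the zeros of $\cos(t\ln 2)$ are the odd multiples of $\delta$.

**Lemma 3.** Let $\xi^\circ_0,\dots,\xi^\circ_d$ be odd multiples of $\delta$, and let $\eta>0$. There is an open interval in $(0,\pi)$ on which $|t_{2i+2}-\xi^\circ_i|<\eta$ for $i=0,\dots,d$.

*Proof.* Call $\theta_0$ a *jump* of $\sigma_k$ if $\sigma_k$ takes opposite constant values, almost everywhere, on two intervals adjoining $\theta_0$. The function $t_k$ is real-analytic on every open interval where $\sigma_k$ is constant. Near a jump it equals $\pm\frac2\pi\ln|\theta-\theta_0|$ plus a real-analytic function, with the sign determined by the direction of the jump.

We claim that every neighborhood of a jump of $\sigma_k$ contains a jump of $\sigma_{k+2}$ at which $t_{k+1}$ is continuous and equals any prescribed odd multiple $\xi^\circ$ of $\delta$.

Close to the jump and on one side of it, $t_k$ is strictly monotone and unbounded. Hence $\sigma_{k+1}$ has a sequence of jumps there, with alternating directions. Between two consecutive ones, $t_{k+1}$ is real-analytic and tends to opposite infinities at the two ends. Thus $t_{k+1}-\xi^\circ$ changes sign at an isolated zero. This zero is a jump of $\sigma_{k+2}$, which proves the claim.

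Starting from the jump of $\sigma_1$ at $\pi/2$, apply the claim $d+1$ times in nested neighborhoods. ∎

### C. Encoding a Recursively Enumerable Set

**Proposition 1.** For every recursively enumerable $\mathcal D$ there is a family of programs (4), indexed by $p\in\mathbb N$, with the following properties.

(a) The numbers $q,m$ are fixed, and the $L_i$ are fixed matrices over $\mathbb Q(j)(p)[x]$. They are bounded uniformly for $p\in\mathbb N$ and $x\in[-1,1]$.

(b) For some $K$, if $z_0$ is real and $\sum_i\operatorname{He}(z_iL_i(x))\succeq0$, then $|z_i|\le Kz_0$ for all $i$.

(c) If $p\in\mathcal D$, the program has no solution.

(d) One fixed tuple $g^\circ$, whose entries are nonnegative for $\zeta\in(-1,1)$, solves the program for every $p\notin\mathcal D$.

*Proof.* By [16], there is an integer polynomial $D$ such that $p\in\mathcal D$ if and only if $D(p,n)=0$ for some $n\in\mathbb Z^d$. Let $e$ be its degree in $n$. For $\xi,c\in\mathbb R^{d+1}$, define the polynomials

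$$\tilde D(p,\xi)=(2\xi_0)^eD\Big(p,\frac{\xi_1-\xi_0}{2\xi_0},\dots,\frac{\xi_d-\xi_0}{2\xi_0}\Big),$$

$$Y(p,\xi,c)=4\tilde D(p,\xi)^2+(\xi_0-2)^2+M(p,\xi)\|c\|^2-1.$$

Here $M=k(1+p^2+\|\xi\|^2)^k$. The integer $k\ge1$ is chosen so large that $\|\nabla_\xi\tilde D(p,\xi')\|\le\frac16M(p,\xi)^{1/2}$ whenever $\|\xi'-\xi\|\le3$.

Substitute $\xi_i=t_{2i+2}$ and $c_i=\cos(\xi_i\ln2)$. We claim that

$$Y\ge0\ \text{ almost everywhere}\iff p\notin\mathcal D.\tag{5}$$

If $D(p,n)=0$, then $Y=(\delta-2)^2-1<0$ at $\xi_0=\delta$, $\xi_i=(2n_i+1)\delta$, $c=0$. By Lemma 3, $Y<0$ on an interval.

Conversely, suppose that $Y<0$ at some point. Then $|\tilde D|<\frac12$, $1<\xi_0<3$ and $\|c\|<M^{-1/2}$. Round each $\xi_i$ to a nearest odd multiple $\xi_i'=(2n_i+1)\delta$. Then $\xi_0'=\delta$, and $|\xi_i-\xi_i'|\le\delta|c_i|$ by concavity of the sine on $[0,\pi/2]$. It follows that $\|\xi-\xi'\|<3M^{-1/2}$, so

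$$(2\delta)^e|D(p,n)|=|\tilde D(p,\xi')|<1.$$

Hence $D(p,n)=0$, which proves (5).

In the notation of Lemma 2,

$$t=-\frac{a\operatorname{Im}(ah)}{|ah|^2},\qquad \cos(t\ln2)=\frac{4a'}{5a+3|a|}.$$

These are quotients of real coefficients whose denominators are nonzero almost everywhere. Multiplying $Y$ by even powers of the denominators gives $\sum_{k=0}^{r}p^ky_k$, with fixed real coefficients $y_k$.

Take a program with a unique solution that pins all the $y_k$. Shift its unknowns by integers so that this solution $g^\circ$ is nonnegative on $(-1,1)$. Append the bounds $|g_i|\le Kg_0$ for a large integer $K$, and finally the inequality $(1+p)^{-r}\sum_kp^ky_k\ge0$. The resulting programs satisfy (a)–(d). ∎

## V. Reduction to a Triple of Inequalities

Let $U_i,V_i$, $i=1,2,3$, be matrices over $\mathcal R$. Consider the problem of finding an unstructured matrix $Q$ over $\mathcal R$ such that

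$$\operatorname{He}(U_iQV_i)\succ0\ \text{ on }I_{\rm lo},\ i=1,2,\qquad \operatorname{He}(U_3QV_3)\succ0\ \text{ on }I_{\rm hi}.\tag{6}$$

A *certificate* is a nonzero triple of positive semidefinite matrix measures, with $W_1,W_2$ on $I_{\rm lo}$ and $W_3$ on $I_{\rm hi}$, such that $\sum_iV_iW_iU_i$ is annihilating.

Problem (6) is infeasible if and only if a certificate exists. To see this, separate the subspace of left-hand sides from the open cone of positive definite continuous functions. The separating functional is a nonzero triple of positive semidefinite measures with $\operatorname{Re}\sum_i\int\operatorname{tr}(U_iQV_i\,dW_i)=0$ for all $Q$. Replacing $Q$ by $jQ$ removes the real part, giving a certificate. The converse is immediate. The same argument applies when $I_{\rm hi}$ is replaced by a compact subset.

**Proposition 2.** There are matrices $U_i,V_i$ of fixed size and bounded degree, with coefficients in $\mathbb Q(j)(p)$ and poles only at $x=-j$, for which the following hold.

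(a) If $p\in\mathcal D$, there is no certificate.

(b) If $p\notin\mathcal D$, there is a certificate in which $W_3$ is nonzero and has no atom at $\infty$.

(c) For no $p$ is there a certificate in which $W_3$ vanishes near $\pm1$.

In the construction, the diagonal blocks of $W_2$, after rescaling, form a sequence of positive semidefinite matrices that starts and ends at zero. The return to zero forces many increments to carry the same variable. One intermediate matrix then contains the left-hand side of (4).

### A. Construction

Take the programs of Proposition 1. Let $\epsilon,\kappa>0$ be rational numbers, to be chosen in Subsection C.

Partition the standard basis of $\mathbb C^N$ into two vectors $e_0,e_*$, the $m$ columns of a matrix $E$, and the columns of matrices $\tau_1,\dots,\tau_{2q+5}$. The matrix $\tau_1$ has one column and each other $\tau_l$ has $m$. With $e$ ranging over the standard basis, put

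$$v_e=e+\epsilon e_0\ \ (e\ne e_0),\qquad v_{e_0}=e_0+j\epsilon e_*,\qquad b=je_*+\sum_{e\neq e_0}e.$$

The off-diagonal part of $\Pi=\sum_ev_ev_e^*$ is $\epsilon(be_0^*+e_0b^*)$.

Define *terms* $(a_l,b_l,i_l)$ as follows. In the second and fifth rows, $i$ runs through $0,\dots,q$.

| $l$ | $a_l$ | $b_l$ | $i_l$ |
|---|---|---|---|
| $1$ | $-2\epsilon e_0$ | $b$ | $0$ |
| $2+i$ | $\epsilon EL_i$ | $E$ | $i$ |
| $q+3$ | $(-1+2j)E$ | $E$ | $0$ |
| $q+4$ | $(1+2j)E$ | $E$ | $0$ |
| $q+5+i$ | $-\epsilon EL_i$ | $E$ | $i$ |

Write $\tau_{lc}$ and $b_{lc}$ for the $c$th columns of $\tau_l$ and $b_l$.

Next define *steps* $k=0,\dots,n$ in the order listed below. Each step has a scalar $\beta_k$ and two matrices $R_k,C_k$ with $N$ rows and equal width. The last column names the measure that the step will carry.

| Steps | $\beta_k$ | $R_k$ | $C_k$ | Variable |
|---|---|---|---|---|
| Opening, one for each $e$ | $\beta_+$ | $v_e$ | $v_e$ | $\mu_e^+$ |
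| One empty step | $1$ | width $0$ | width $0$ | none |
| Master, $i=0,\dots,q$ | $1$ | $\epsilon\sum_{l:i_l=i}\sum_c\tau_{lc}$ | $e_*$ | $\mu_i$ |
| Link, $l\le q+3$, all $c$ | $1$ | $-\epsilon\tau_{lc}$ | $b_{lc}+e_*$ | $\mu_{lc}$ |
| Term, $l=1,\dots,2q+5$ | $1$ | $a_l+\epsilon\tau_l$ | $b_l$ | $X_l$ |
| Link, $l>q+3$, all $c$ | $1$ | $-\epsilon\tau_{lc}$ | $b_{lc}+e_*$ | $\mu_{lc}$ |
| One empty step | $1$ | width $0$ | width $0$ | none |
| Closing, one for each $e$ | $\beta_-$ | $e$ | $e$ | $\mu_e^-$ |

The matrices $R=\operatorname{diag}(R_k)$ and $C=\operatorname{diag}(C_k)$ have constant block-diagonal left inverses $R^\dagger$ and $C^\dagger$ over $\mathbb Q(j)$. For a term step, take $R_k^\dagger=\epsilon^{-1}\tau_l^*$.

For $\xi=(\xi_0,\dots,\xi_n)\in(\mathbb C^N)^{n+1}$ and $1\le k\le n$, define $(J\xi)_k=\xi_{k-1}$ and $(S\xi)_k=\xi_k$. Put

$$\partial=J-S,\qquad Z=J+S+j\kappa\partial.$$

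Let $\Gamma_1=\operatorname{diag}(\beta_kI_N)_{k=0}^n$. Let $\Gamma_2$ be block diagonal with $n$ blocks. Its $k$th block is $\beta I_N$, where $\beta$ is the scalar of a nonempty step among $k-1$ and $k$. The empty steps make this unambiguous. Both $\Gamma_i$ are invertible for real $x$, and $\Gamma_i^*$ denotes the polynomial matrix that equals the adjoint for real $x$.

With $\chi=\beta_+\beta_-/(x+j)^r$ for a large fixed integer $r$, define

$$\begin{bmatrix}V_1&V_2\end{bmatrix}=\begin{bmatrix}R^\dagger\\ \chi(I-RR^\dagger)\end{bmatrix}\Gamma_1^{-1}\begin{bmatrix}j\Gamma_1&Z^*\Gamma_2\end{bmatrix},\qquad V_3=\begin{bmatrix}I\\0\end{bmatrix},$$

$$\begin{bmatrix}U_1\\U_2\end{bmatrix}=\begin{bmatrix}\Gamma_1^*\\ \Gamma_2^*\partial\end{bmatrix}\begin{bmatrix}\dfrac{-j}{x+j}C^{\dagger*}&\chi(I-CC^\dagger)^*\end{bmatrix},\qquad U_3=\begin{bmatrix}\dfrac{x}{x+j}I&0\end{bmatrix}.$$

These matrices are proper, with poles only at $-j$. This follows because $R^\dagger\Gamma_1^{-1}Z^*\Gamma_2=R^\dagger Z^*$ is constant, the $\Gamma_i^*$ have degree one, and $\chi$ clears the remaining poles.

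Given a triple $W_1,W_2,W_3$, put $W_i'=\Gamma_iW_i\Gamma_i^*$ for $i=1,2$. Three of the four blocks of $\sum_iV_iW_iU_i$ are supported in $I_{\rm lo}$. By (3), they are annihilating only if they vanish. Consequently, $\sum_iV_iW_iU_i$ is annihilating if and only if there is a matrix measure $F$ on $I_{\rm lo}$ such that

$$jW_1'+Z^*W_2'\partial=\Gamma_1RFC^*,\qquad \frac{-jF+xW_3}{x+j}\ \text{ is annihilating}.\tag{7}$$

The diagonal blocks $F_k$ of $F$ are the step variables. By (7), every scalar step variable is admissible.

Put $\Delta_k=\beta_kR_kF_kC_k^*$. Let $P_1,\dots,P_n$ be the diagonal blocks of $W_2'$, and set $P_0=P_{n+1}=0$. Since $\operatorname{He}(Z^*W_2'\partial)=J^*W_2'J-S^*W_2'S$, equation (7) implies

$$P_{k+1}-P_k=\operatorname{He}\Delta_k,\qquad k=0,\dots,n.\tag{8}$$

Denote by $P_\star$ the block $P_k$ between the steps of terms $q+3$ and $q+4$.

### B. From a Certificate to a Solution

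We prove parts (a) and (c) of Proposition 2. Suppose that a certificate is given. Summing (8) gives $\sum_k\operatorname{He}\Delta_k=0$. We read three groups of entries of this identity.

*Rows $\tau_l$, columns $E$.* Only term $l$ and its links contribute. They give

$$\big(X_l-\operatorname{diag}_c(\mu_{lc})\big)b_l^*E=0.$$

Since $b_l^*E$ has full row rank, $X_l=\operatorname{diag}_c(\mu_{lc})$. The increments of term $l$ and its links therefore sum to $a_lX_lb_l^*-\epsilon\sum_c\mu_{lc}\tau_{lc}e_*^*$.

*Row $\tau_{lc}$, column $e_*$.* This entry now gives $\mu_{lc}=\mu_{i_l}$. Hence $X_l=\mu_{i_l}I$.

*Off-diagonal entries of column $e_0$.* Put $\rho_e=\operatorname{Re}(\beta_+\mu_e^+)$. These entries give

$$\rho_e=\bar\mu_0\quad(e\ne e_0,e_*),\qquad \rho_{e_*}+j\rho_{e_0}=(1+j)\bar\mu_0.$$

Thus $\mu_0$ is real and every $\rho_e$ equals $\mu_0$.

In $E^*P_\star E$, the opening steps contribute $\mu_0I$ and term $q+3$ contributes $-\mu_0I$. Therefore

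$$0\preceq E^*P_\star E=\epsilon\sum_{i=0}^q\operatorname{He}(\mu_iL_i).\tag{9}$$

Apply Proposition 1(b) to the densities with respect to $\sum_i|\mu_i|$. This gives $|\mu_i|\le K\mu_0$. By Lemma 1(b), $\mu_0=c\,d\theta$ with $c\ge0$.

Suppose that $c=0$. Then all master, link and term variables vanish, as do all $\rho_e$. The diagonal of $\sum_k\operatorname{He}\Delta_k=0$ gives $\operatorname{Re}(\beta_-\mu_e^-)=0$ as well. Thus every $P_k$ vanishes, and $W_2'=0$.

Now (7) says that the $k$th diagonal block of $W_1'$ is $-j\Delta_k$. Hence $-j\beta_\pm\mu_e^\pm\ge0$, and Lemma 1(d) gives $\mu_e^\pm=0$. It follows that $W_1'=0$ and $F=0$. By (3), $W_3=0$ too, contrary to the definition of a certificate.

So $c>0$. Lemma 1(c) gives $\mu_i=c\,g_i\,d\theta$ with $g_i\in\mathcal A$. By (9), these functions solve (4), so $p\notin\mathcal D$. This proves (a).

If $W_3$ vanished near $\pm1$, the annihilating measure in (7) would be zero by (3). Since $F$ and $W_3$ would have disjoint supports, this would force $F=0$ and $c=0$. This proves (c).

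### C. From a Solution to a Certificate

We prove part (b). Let $p\notin\mathcal D$. In this subsection, measures on $I_{\rm lo}$ are written as densities with respect to $d\theta$. All $O(\epsilon)$ bounds are uniform in $p$ and almost every $\theta$, by Proposition 1(a) and (d).

Take $F$ diagonal, with

$$\mu_e^+=1,\qquad \mu_i=g_i^\circ,\qquad \mu_{lc}=g_{i_l}^\circ,\qquad X_l=g_{i_l}^\circ I,\qquad \mu_e^-=e^*\Pi e.$$

Lemma 1(a) supplies a nonzero diagonal $W_3\succeq0$, without atoms, that satisfies the second condition in (7).

Define $P_k$ by (8), starting from $P_0=0$. The opening steps produce the partial sums of $\Pi$. The master, link and term increments sum to $-2\epsilon e_0b^*+4jEE^*$, whose Hermitian part removes the off-diagonal part of $\Pi$. The closing steps then remove its diagonal entries one at a time, so $P_{n+1}=0$.

The blocks $P_k$ produced during opening and closing are positive semidefinite. All blocks in between equal $I+O(\epsilon)$, except for $P_\star$. At $P_\star$, the entries joining the columns of $E$ to the other basis vectors have cancelled exactly. Thus

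$$P_\star=\Big(\epsilon\sum_i\operatorname{He}(g_i^\circ L_i)\Big)\oplus\big(I+O(\epsilon)\big).$$

Hence $W_2'=\operatorname{diag}(P_1,\dots,P_n)\succeq0$ for small $\epsilon$.

By (8), the first condition in (7) holds with

$$W_1'=\kappa\,\partial^*W_2'\partial-\operatorname{Sk}\big((J+S)^*W_2'\partial\big)+\operatorname{diag}(\operatorname{Sk}\Delta_k).$$

It remains to show that $W_1'\succeq0$.

At an opening step $k$, the form $\xi^*W_1'\xi$ depends on $\xi_k$ only through the numbers $v_e^*\xi_k$ for those $e$ opened at or before step $k$. At a closing step, it depends only on the coordinates $e^*\xi_k$ for those $e$ closed at or after step $k$. Use these numbers as variables, together with all coordinates of the remaining $\xi_k$.

For fixed $\kappa$, the matrix of the form in these variables differs by $O(\epsilon)$ from its value at $\epsilon=0$. At $\epsilon=0$, every $P_k$ is diagonal with entries $0$ and $1$. The form is then a direct sum of scalar forms

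$$\kappa\sum_{k=1}^\ell|z_{k-1}-z_k|^2-\sum_{k=1}^\ell\operatorname{Im}\big[\overline{(z_{k-1}+z_k)}\,(z_{k-1}-z_k)\big]+c_0|z_0|^2+c_1|z_\ell|^2.\tag{10}$$

A basis vector that is not a column of $E$ gives one such form, with $(c_0,c_1)=(1+2x,\,1-2x)$. A column of $E$ gives two, separated at $P_\star$, with $(c_0,c_1)=(1+2x,\,2)$ and $(2,\,1-2x)$. In every case $c_0+c_1\ge1$ on $[-1,1]$.

The first sum in (10) vanishes only on constant vectors, and on these the form equals $(c_0+c_1)|z_0|^2$. By compactness, one sufficiently large $\kappa$ makes all the forms (10) positive definite, uniformly in $x\in[-1,1]$. Fix this $\kappa$, and then fix $\epsilon$ so small that $W_1'\succeq0$ and $W_2'\succeq0$. Neither choice depends on $p$.

Setting $W_i=\Gamma_i^{-1}W_i'\Gamma_i^{-*}$ for $i=1,2$ gives the required certificate. This completes the proof of Proposition 2. ∎

## VI. Construction of the Plants

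*Proof of Theorem 1.* By scaling frequency and gain, assume that $\omega_c=\gamma=1$. Take the matrices of Proposition 2. Stack the $U_i$ into a block column $U$, and the $V_i$ into a block row $V$. With blocks of matching sizes, put

$$\Lambda=\operatorname{diag}(\lambda I,\ \bar\lambda I,\ I),\qquad \Theta=\operatorname{diag}(-j\lambda I,\ j\bar\lambda I,\ -I),\qquad \tilde T(Q)=\Lambda+\Theta UQV.$$

The three blocks of $\Lambda$ lie on the two edges of the sector and on the unit circle. The blocks of $\Theta$ are the corresponding inward normals.

*Complex closed loops.* Suppose that $Q$ satisfies (6), and let $\tilde T=\tilde T(\eta Q)$ with $\eta>0$. The three matrices

$$\operatorname{He}(j\bar\lambda\tilde T),\qquad \operatorname{He}(-j\lambda\tilde T),\qquad I-\tilde T^*\tilde T$$

have the form $D_i+\eta Y_i+O(\eta^2)$, $i=1,2,3$. Here $D_i$ is constant and block diagonal. Its $i$th block is zero, and its other blocks are positive definite because $0<\alpha<\pi/2$ and $0<|\lambda|<1$. The $i$th diagonal block of $Y_i$ is a positive multiple of $\operatorname{He}(U_iQV_i)$.

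By a Schur complement and compactness, all three matrices are positive definite on their bands for small $\eta$. So $\tilde T$ meets the specification at positive and negative frequencies. The argument is unchanged if $I_{\rm hi}$ is replaced by $\{|x|\ge\omega_2\}\cup\{\infty\}$.

Conversely, suppose that $\tilde T(Q)$ meets the specification with cut-off $1$ weakly, at positive and negative frequencies. Note that $\bar\sigma(\tilde T)<1$ implies $\operatorname{He}(I-\tilde T)\succ0$. Taking diagonal blocks gives

$$\operatorname{He}(U_iQV_i)\succeq0\ \text{ on }I_{\rm lo},\ i=1,2,\qquad \operatorname{He}(U_3QV_3)\succ0\ \text{ on }I_{\rm hi}\setminus\{\infty\}.$$

If $p\notin\mathcal D$, integrating these inequalities against the certificate of Proposition 2(b) gives $0>0$.

Together with parts (a) and (c) of Proposition 2, this proves all three assertions for the complex closed loops $\tilde T(Q)$.

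*Real plants.* Write a complex rational matrix in $s$ as $X=X'+jX''$, with $X',X''$ real-rational. Define

$$X^\#=X'-jX'',\qquad \widehat X=\begin{bmatrix}X'&-X''\\X''&X'\end{bmatrix},\qquad H=\frac1{\sqrt2}\begin{bmatrix}I&I\\-jI&jI\end{bmatrix}.$$

The matrix $H$, taken in the appropriate size, is unitary. We have $H^*\widehat XH=\operatorname{diag}(X,X^\#)$ and $X^\#(j\omega)=\overline{X(-j\omega)}$. Let $G_p$ be given by

$$T_1=\widehat\Lambda,\qquad T_2=\widehat{\Theta U},\qquad T_3=\widehat V.$$

These plants are stable and real-rational, and they depend on $p$ as claimed.

If $\tilde T(Q)$ meets the specification at both signs of frequency, the controller $\widehat Q\in\mathcal{RH}_\infty$ gives a closed loop unitarily similar to $\operatorname{diag}(\tilde T,\tilde T^\#)$. This closed loop satisfies (2), which proves (a) and (c).

Conversely, suppose that a real controller $Q_r$ satisfies (2) weakly. By conjugate symmetry it does so at negative frequencies too. The upper left block of $H^*TH$ then satisfies the same conditions. This block is $\tilde T(Q)$, where $Q$ is the upper left block of $H^*Q_rH$. This proves (b). ∎

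Theorem 1 concerns exact solvability under a strict gain bound. Its unsolvable instances are marginal, since $Q=0$ gives phases in $[-\alpha,\alpha]$ and gain exactly $\gamma$. It therefore does not exclude sufficient conditions or algorithms that work to a prescribed tolerance. The plants are large, and we have not tried to reduce their size. The construction uses the two edges of the sector independently, so it does not cover the gain/passivity case $\alpha=\pi/2$.
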